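\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{note}{Note}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nbar}{\overline{n}}
\newcommand{\mbar}{\overline{m}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\Cop}{Cop}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Extensions, transition constants, and \'Ubeda identities for multivariate measures of concordance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For measures of concordance that satisfy Taylor's axioms in all dimensions, we prove four results. (1) The possible sequences of transition constants $\{r_n\}$ correspond bijectively to the probability measures on $[0,1]$, and every bivariate measure of concordance has an explicit extension with any one of these sequences. (2) One always has $n/(n+1)\le r_n\le 2(n-1)/(n+1)$, both bounds are attained, and $r_n$ converges. This answers a question of Taylor. (3) The \'Ubeda identities, which hold in odd dimensions, have a counterpart in each even dimension $n\ge4$ with an error of at most $12n^2/2^n$. For each measure of concordance the maximal error is determined within a factor $3n^2$. (4) Either a measure of concordance is the average of its bivariate values, or its values on the even-dimensional marginals are linearly independent functions of the copula.
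\end{abstract}

\allowdisplaybreaks

\section{Introduction}

The bivariate theory of measures of concordance begins with Scarsini \cite{Scarsini}. Multivariate versions of the classical examples can be found in \cite{Joe} and \cite{Nelsen}, and systems of axioms were given by Dolati and \'Ubeda-Flores \cite{DU} and by Taylor \cite{T07}. We use Taylor's system. In it, a measure of concordance consists of one function $\kappa_n$ on the $n$-copulas for each $n\ge2$. Neighboring dimensions are tied together by \emph{transition constants} $r_n$:
\[
 \kappa_{n+1}(X_0,X_1,\dots,X_n)+\kappa_{n+1}(-X_0,X_1,\dots,X_n)=r_n\,\kappa_n(X_1,\dots,X_n).
\]

Our starting point is a pair of theorems from \cite{T08}, treated again in \cite{T16}. The first extends any bivariate measure of concordance to all dimensions by averaging over pairs of variables, which gives $r_n=2(n-1)/(n+1)$. The second gives the \'Ubeda identities: for odd $n$, the number $\kappa_n(C)$ is a linear combination of the measures of concordance of the even-dimensional marginals of $C$, with coefficients built from the transition constants. These theorems leave open which constants, and hence which identities, can occur. Taylor proved that $r_2=2/3$, and the first question in \cite{T08} asks whether the $r_n$ must be positive and must converge.

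Later work includes Fuchs's studies of symmetries and of copula-induced measures \cite{F14,F16}, and the analysis by Gijbels, Kika, and Omelka \cite{GKO} of particular measures in growing dimension. For Kendall's tau, the values that can be attained jointly on all marginals were determined by McNeil, Ne\v{s}lehov\'a, and Smith \cite{MNS}. Bivariate measures of degrees one and two are characterized in \cite{ET} and \cite{KT}. We know of no earlier answer to Taylor's question.

We strengthen both theorems, assuming only the axioms. In particular, no linearity or differentiability in the copula is required. Put
\begin{equation}\label{pn}
 p_n(u)=\frac{(1+u)^{n-1}-(1-u)^{n-1}}{2u}=\sum_{j\text{ odd}}\binom{n-1}{j}u^{j-1}.
\end{equation}
The results are these:
\begin{itemize}
\item A sequence $\{r_n\}$ belongs to some measure of concordance if and only if
\begin{equation}\label{rnu}
 r_n=\frac{2n}{n+1}\,\frac{\int p_n\,d\nu}{\int p_{n+1}\,d\nu},\qquad n\ge2,
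\end{equation}
for a probability measure $\nu$ on $[0,1]$. Every bivariate measure of concordance can be extended with every such sequence. Taylor's extension is the case in which $\nu$ is the point mass $\delta_0$ (Theorem \ref{main}).

\item The sharp bounds $n/(n+1)\le r_n\le2(n-1)/(n+1)$ hold, and $r_n$ tends to a limit in $[1,2]$. Thus the asymptotic result of \cite{T08} needs no convergence hypothesis (Corollary \ref{bounds} and Theorem \ref{asymp}).

\item A single formula gives the \'Ubeda identities for odd $n$ and gives $\kappa_n$ within $12n^2/2^n$ for even $n\ge4$. In the even case, no sum of functions of individual proper marginals improves on its maximal error by more than a factor $3n^2$ (Theorem \ref{ubeda}).

\item If $r_3=1$, then $\kappa$ is Taylor's extension of $\kappa_2$. In every other case the \'Ubeda coefficients are unique, and in no even dimension is $\kappa_n$ a linear combination of the values on proper marginals (Theorem \ref{dichotomy}).
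\end{itemize}

The method is to repeat each random variable many times and then pass to the comonotone copula by changes that affect only two coordinates at a time. Monotonicity attaches a positive measure to each change, and in the limit we obtain a moment problem. Three standard devices are used: the Walsh expansion of a function of signs \cite{OD}, the elementary transfers of the supermodular order \cite{Tchen,MS}, and the comparison of sampling with and without replacement that underlies the finite de Finetti theorem \cite{DF}.

Sections 2 and 3 set up the notation and prove the forms of these devices that we need. Section 4 contains the theorems and ends with some questions.

\section{Reflections, marginals, and chains of copulas}

\subsection{Notation}

Let $I=[0,1]$ and $\nbar=\{1,\dots,n\}$. We write $\Cop(n)$ for the set of $n$-copulas, that is, of distribution functions on $I^n$ with uniform one-dimensional marginals. In any dimension, $M(x)=\min_i x_i$ and $\Pi(x)=\prod_i x_i$.

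Let $C$ be the copula of continuous random variables $(X_1,\dots,X_n)$. We use three operations on $C$.
\begin{itemize}
\item For $S\subseteq\nbar$, the \emph{marginal} $C^S$ is the copula of $(X_i)_{i\in S}$. It is \emph{proper} if $S\ne\nbar$.
\item For $\ep\in\{\pm1\}^n$, the \emph{reflection} $\ep C$ is the copula of $(\ep_1X_1,\dots,\ep_nX_n)$. We write $\sigma_i^*C$ when only the $i$th sign is negative and $\sigma^*C$ when all are.
\item For a multi-index $\alpha=(\alpha_1,\dots,\alpha_n)$, we let $C[\alpha]$ be the copula of the vector that lists $\alpha_1$ identical copies of $X_1$, then $\alpha_2$ identical copies of $X_2$, and so on.
\end{itemize}
Marginals and reflections depend continuously on $C$ in the uniform norm. We put $\ep_S=\prod_{i\in S}\ep_i$. The functions $\ep\mapsto\ep_S$ form an orthonormal basis with respect to the uniform probability on $\{\pm1\}^n$.

The \emph{concordance order} $A\prec B$ means that $A\le B$ and $\sigma^*A\le\sigma^*B$. Equivalently, $B$ gives at least as much mass as $A$ to every lower orthant and every upper orthant. The order passes to marginals, and $C\prec M$ for every $C$.

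\begin{note}
Our superscript lists the variables that are kept. The subscript in the notation $C_T$ of \cite{T08} lists those that are removed.
\end{note}

\subsection{Steps and chains}

Let $p,q\in\nbar$ be distinct. An ordered pair $(A,B)$ of $n$-copulas is a \emph{$(p,q)$-step} if
\begin{enumerate}[\upshape (a)]
\item $A^S=B^S$ whenever $\{p,q\}\not\subseteq S$, and
\item $\ep A\prec\ep B$ whenever $\ep_p=\ep_q=1$.
\end{enumerate}
A \emph{chain} from $A$ to $B$ is a finite sequence of copulas, beginning with $A$ and ending with $B$, in which consecutive terms form steps.

\begin{lemma}\label{chain}
Let $C\in\Cop(d)$, $d\ge2$, and $N\ge1$. Divide $\overline{dN}$ into consecutive blocks $J_1,\dots,J_d$ of size $N$. There are $dN$-copulas $A_m$ and $B_m$ such that
\[
 A_m\to C[N,\dots,N]\quad\text{and}\quad B_m\to M\quad\text{uniformly},
\]
and such that for each $m$ there is a chain from $A_m$ to $B_m$ made of $(p,q)$-steps with $p$ and $q$ in different blocks.
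\end{lemma}

\begin{proof}
Fix $m\ge2$. A \emph{transfer} in the directions $p\ne q$ on a grid $\mbar^{\,n}$ is a signed measure
\[
 \delta_z-\delta_{z+e_p}-\delta_{z+e_q}+\delta_{z+e_p+e_q},
\]
where $e_p,e_q$ are unit coordinate vectors and all four points lie in the grid. Adding a transfer preserves the one-dimensional marginals and increases the integral of $\sum_{i<j}z_iz_j$ by $1$.

If $x$ and $y$ are incomparable grid points, then
\begin{equation}\label{uncross}
 \delta_{x\wedge y}-\delta_x-\delta_y+\delta_{x\vee y}
\end{equation}
is a nonempty sum of transfers in directions $p,q$ with $x_p>y_p$ and $y_q>x_q$. Indeed, put $z=x\wedge y$, and take increasing lattice paths $(v_k)$ from $0$ to $x-z$ and $(w_l)$ from $0$ to $y-z$. The transfers with corners $z+v_{k-1}+w_{l-1}$ and $z+v_k+w_l$ telescope to \eqref{uncross}.

\medskip
\textbf{Step 1.} Let $(X_1,\dots,X_d)$ have distribution function $C$, and let $P$ be the law of $(\lceil mX_1\rceil,\dots,\lceil mX_d\rceil)$. Consider the probability measures $Q$ on $\mbar^{\,d}$ for which $Q-P$ is a nonnegative combination of transfers. They form a nonempty compact set, since a finitely generated cone is closed. Choose $Q$ in this set to maximize the integral of $\sum_{i<j}z_iz_j$.

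The support of $Q$ is totally ordered, for otherwise we could add a small multiple of \eqref{uncross}. For each $k$, the sets $\{z_i\le k\}$ cut out initial segments of the support. These all have mass $k/m$, so they coincide. Hence $Q$ is uniform on the diagonal.

\medskip
\textbf{Step 2.} Let $P'$ and $Q'$ be the images of $P$ and $Q$ under the map $\mbar^{\,d}\to\mbar^{\,dN}$ that repeats each coordinate $N$ times. The image of a transfer in the directions $i,j$ has the form \eqref{uncross}. It is thus a sum of transfers with one direction in $J_i$ and the other in $J_j$. Let $V$ be the uniform probability on $\mbar^{\,dN}$ and set
\[
 P''=(1-\tfrac1m)P'+\tfrac1mV,\qquad Q''=(1-\tfrac1m)Q'+\tfrac1mV.
\]
Then $Q''-P''=\sum_{l=1}^L\lambda_lt_l$, where $\lambda_l\ge0$ and each $t_l$ is a transfer whose directions lie in different blocks.

Starting at $P''$, add $\lambda_1t_1/K,\dots,\lambda_Lt_L/K$ in turn, and do this $K$ times. At every grid point, each intermediate measure is within $\sum_l\lambda_l/K$ of a measure on the segment from $P''$ to $Q''$. Measures on that segment give each point mass at least $m^{-dN-1}$. So for large $K$ all intermediate measures are probability measures with uniform one-dimensional marginals.

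\medskip
\textbf{Step 3.} Turn each of these measures into a copula by spreading the mass at $z$ uniformly over $\prod_l((z_l-1)/m,z_l/m]$. Let $A_m$ and $B_m$ come from $P''$ and $Q''$. The copulas obtained in this way from $P'$ and $Q'$ agree with $C[N,\dots,N]$ and $M$, respectively, on $\{0,1/m,\dots,1\}^{dN}$. Copulas are $1$-Lipschitz in each variable, so the stated limits follow.

The densities of two consecutive copulas differ by a nonnegative multiple of a product $\prod_lf_l(x_l)$. For $l\ne p,q$, the factor $f_l$ is the indicator of an interval. Each of $f_p,f_q$ is the indicator of an interval of length $1/m$ minus that of the next such interval. Thus
\[
 \int_0^1f_l=0,\qquad \int_0^xf_l\ge0\ge\int_x^1f_l\qquad(l=p,q).
\]
The equality gives (a). The inequalities show that the product has nonnegative integral over all lower and upper orthants. Reflecting coordinates other than $p,q$ preserves the form of the product, so (b) holds too.
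\end{proof}

\section{Measures of concordance and their components}

\subsection{Axioms for a measure of concordance}

Following \cite{T07}, a \emph{measure of concordance} $\kappa=(\{\kappa_n\},\{r_n\})$ consists of maps $\kappa_n:\Cop(n)\to\R$ and real numbers $r_n$ with these properties for every $n\ge2$:
\begin{enumerate}
\item[\textbf{A1.}] \textbf{(Normalization)} $\kappa_n(M)=1$ and $\kappa_n(\Pi)=0$.
\item[\textbf{A2.}] \textbf{(Monotonicity)} $\kappa_n$ is nondecreasing for $\prec$.
\item[\textbf{A3.}] \textbf{(Continuity)} $\kappa_n$ is continuous in the uniform norm.
\item[\textbf{A4.}] \textbf{(Permutation Invariance)} Reordering the variables does not change $\kappa_n$.
\item[\textbf{A5.}] \textbf{(Duality)} $\kappa_n(\sigma^*C)=\kappa_n(C)$.
\item[\textbf{A6.}] \textbf{(Reflection Symmetry)} $\sum_{\ep}\kappa_n(\ep C)=0$.
\item[\textbf{A7.}] \textbf{(Transition)} $\kappa_{n+1}(E)+\kappa_{n+1}(\sigma_1^*E)=r_n\kappa_n(E^{\{2,\dots,n+1\}})$ for all $E\in\Cop(n+1)$.
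\end{enumerate}
By A4, any coordinate can play the role of the first in A7. We drop the subscript on $\kappa_n$ when the argument shows the dimension.

A \emph{bivariate measure of concordance}, in Scarsini's sense, is a map $\kappa_2$ that satisfies A1--A4 for $n=2$ and has $\kappa_2(\ep C)=\ep_1\ep_2\kappa_2(C)$. Since $C\prec M$ and $\sigma_1^*C\prec M$, its values lie in $[-1,1]$.

For the rest of this section we fix a measure of concordance $\kappa$.

\begin{proposition}\label{positive}
For every $n\ge2$ we have $r_n>0$.
\end{proposition}

\begin{proof}
The copula $E(x)=x_1\min(x_2,\dots,x_{n+1})$ satisfies $E=\sigma_1^*E=\sigma^*E$ and $\Pi\prec E$. So $r_n=2\kappa_{n+1}(E)\ge0$.

Suppose that $r_n=0$. Then $\kappa_{n+1}$ changes sign whenever one coordinate is reflected. Given a $(p,q)$-step $(A,B)$ in dimension $n+1\ge3$, choose $l\ne p,q$. Both $A\prec B$ and $\sigma_l^*A\prec\sigma_l^*B$ hold, whence $\kappa(A)=\kappa(B)$. Thus $\kappa_{n+1}$ is constant along chains. Lemma \ref{chain}, with $C=\Pi$ and $N=1$, and A3 now give $\kappa_{n+1}(\Pi)=\kappa_{n+1}(M)$, contrary to A1.
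\end{proof}

\subsection{The $\psi_k$ notation}

By Proposition \ref{positive} we can define positive numbers
\begin{equation}\label{an}
 a_2=1,\qquad a_{n+1}=2a_n/r_n.
\end{equation}
For a $k$-copula $C$ with $k\ge2$, let
\[
 \psi_k(C)=\frac{a_k}{2^k}\sum_{\ep\in\{\pm1\}^k}\ep_1\cdots\ep_k\,\kappa_k(\ep C),\qquad c_k=\psi_k(M).
\]
Put $\psi_0=\psi_1=0$ and $c_0=c_1=0$. Each $\psi_k$ is continuous and permutation invariant, and
\begin{equation}\label{oddpsi}
 \psi_k(\ep C)=\ep_1\cdots\ep_k\,\psi_k(C).
\end{equation}
By A5, $\psi_k=0$ for odd $k$. Here too we often omit the subscript.

\begin{proposition}\label{walsh}
For every $n$-copula $C$, $n\ge2$, and every $\ep\in\{\pm1\}^n$,
\begin{equation}\label{expansion}
 a_n\kappa_n(\ep C)=\sum_{S\subseteq\nbar}\ep_S\,\psi(C^S).
\end{equation}
In particular, $\psi_2=\kappa_2$, $c_2=1$, and $a_n=\sum_k\binom nkc_k$.
\end{proposition}

\begin{proof}
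Expand the left side in the basis $\{\ep_S\}$. The coefficient of $\ep_S$ vanishes for $S=\emptyset$ by A6 and for $|S|=1$ by A5. Let $|S|=k\ge2$. As in \cite[Theorem 5]{T16}, we apply A7 repeatedly: the average of $a_n\kappa_n(\ep C)$ over the signs outside $S$ is
\[
 a_n\,\frac{r_{n-1}}2\cdots\frac{r_k}2\,\kappa_k((\ep C)^S)=a_k\kappa_k((\ep C)^S).
\]
Multiplying by $\ep_S$ and averaging over the remaining signs gives $\psi(C^S)$.
\end{proof}

\begin{lemma}\label{stepmeasure}
Let $(A,B)$ be a $(p,q)$-step in dimension $n$ and let $Z=\nbar-\{p,q\}$. There is a nonnegative measure $\pi$ on $\{\pm1\}^Z$ such that
\[
 \psi(B^{T\cup\{p,q\}})-\psi(A^{T\cup\{p,q\}})=\int\ep_T\,d\pi\qquad\text{for all }T\subseteq Z.
\]
\end{lemma}

\begin{proof}
Extend $\ep\in\{\pm1\}^Z$ by $\ep_p=\ep_q=1$, and give it the mass
\[
 2^{-|Z|}a_n[\kappa_n(\ep B)-\kappa_n(\ep A)].
\]
This is nonnegative by (b) and A2. When it is expanded by \eqref{expansion}, only sets containing $p$ and $q$ contribute, by (a). Orthonormality finishes the proof.
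\end{proof}

\subsection{The $L_C$ notation}

For a $d$-copula $C$, define a linear functional $L_C$ on the real polynomials in $h_1,\dots,h_d$ by
\[
 L_C(h^\alpha)=\psi_{|\alpha|}(C[\alpha]),
\]
where $h^\alpha=\prod_i h_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$. From the definition and \eqref{oddpsi},
\begin{equation}\label{Lrules}
 L_M(h^\alpha)=c_{|\alpha|},\qquad L_{\ep C}(h^\alpha)=\ep^\alpha L_C(h^\alpha).
\end{equation}
The following comparison drives both the classification and the error bound in Section 4. Even for fixed $d$, its proof uses the axioms in arbitrarily high dimensions.

\begin{proposition}\label{compare}
Let $C\in\Cop(d)$, $d\ge2$, and let $F$ be a polynomial such that $\partial_i\partial_jF\ge0$ on $[-1,1]^d$ for all $i\ne j$. Then $L_C(F)\le L_M(F)$.
\end{proposition}

\begin{proof}
Write $F=\sum_\alpha F_\alpha h^\alpha$, take $N\ge\max(2,\deg F)$, and use the blocks of Lemma \ref{chain}. For a $dN$-copula $A$ and $|\alpha|\le N$, let $\ell_A(h^\alpha)$ be the average of $\psi(A^S)$ over all $S$ with $|S\cap J_l|=\alpha_l$ for every $l$. Extend $\ell_A$ linearly to the polynomials of degree at most $N$. It is continuous in $A$. It agrees with $L_C$ when $A=C[N,\dots,N]$, and with $L_M$ when $A=M$.

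Consider a $(p,q)$-step $(A,B)$ with $p\in J_i$, $q\in J_j$, and $i\ne j$. Let $\pi$ be given by Lemma \ref{stepmeasure} and let $|\pi|$ be its total mass. Only sets $S$ that contain $p$ and $q$ contribute to $(\ell_B-\ell_A)(h^\alpha)$, and they make up a fraction $\alpha_i\alpha_j/N^2$ of the sets in the average. So the difference is zero if $\alpha_i\alpha_j=0$. Otherwise put $\beta=\alpha-e_i-e_j$ and $J_l'=J_l-\{p,q\}$. Then
\begin{equation}\label{increment}
 (\ell_B-\ell_A)(h^\alpha)=\frac{\alpha_i\alpha_j}{N^2}\int\mathbb{E}[\ep_T]\,d\pi(\ep),
\end{equation}
where the random set $T$ is formed by drawing $\beta_l$ indices without replacement from each $J_l'$.

Fix $\ep$ and let $y_l(\ep)\in[-1,1]$ be its average on $J'_l$. If the indices are drawn with replacement, the product of the corresponding signs has expectation $y(\ep)^\beta$. Since $|J_l'|\ge N-1$, a repetition has probability at most $|\alpha|^2/(2(N-1))$. Conditioning on no repetition gives the draw without replacement. Therefore
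\[
 \bigl|\mathbb{E}[\ep_T]-y(\ep)^\beta\bigr|\le\frac{|\alpha|^2}{N-1}.
\]
Put $K=\sum_\alpha|F_\alpha|\,|\alpha|^4$. Since $\partial_i\partial_jh^\alpha=\alpha_i\alpha_jh^\beta$, we obtain
\[
 (\ell_B-\ell_A)(F)\ge\frac1{N^2}\int\Bigl(\partial_i\partial_jF(y(\ep))-\frac K{N-1}\Bigr)d\pi\ge-\frac K{N-1}\,\frac{|\pi|}{N^2}.
\]
For $H=\sum_{k<l}h_kh_l$, equation \eqref{increment} gives exactly $(\ell_B-\ell_A)(H)=|\pi|/N^2$. Hence $A\mapsto\ell_A(F+\frac K{N-1}H)$ is nondecreasing along the chains of Lemma \ref{chain}. Letting $m\to\infty$ in that lemma yields
\[
 L_C\Bigl(F+\frac K{N-1}H\Bigr)\le L_M\Bigl(F+\frac K{N-1}H\Bigr).
\]
The constant $K$ does not depend on $N$, so we may let $N\to\infty$.
\end{proof}

\section{Properties of a measure of concordance}

\subsection{Previous results}

For an $n$-copula $C$ and $2\le k\le n$, write $\fB_k(C)=\sum_{|S|=k}\kappa_k(C^S)$, as in \cite{T08}. The next statement collects Theorems 3, 6, and 7 of that paper, the second in the form given in \cite{T16}. Only part (3) is used in our proofs.

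\begin{theorem}[Taylor]\label{old}
\begin{enumerate}[\upshape (1)]
\item If $\kappa_2$ is a bivariate measure of concordance, then $\kappa_n=\fB_2/\binom n2$ is a measure of concordance with $r_n=2(n-1)/(n+1)$.
\item There are universal constants $\gamma_1=\frac12$, $\gamma_2=-\frac14$, $\gamma_3=\frac12,\dots$ such that every measure of concordance satisfies, for $p\ge1$,
\[
 \kappa_{2p+1}(C)=\sum_{j=1}^p\gamma_{p-j+1}\,r_{2j}\cdots r_{2p}\,\fB_{2j}(C).
\]
\item If $\ep\in\{\pm1\}^n$ has exactly $s$ negative entries, $1\le s\le n-2$, then every measure of concordance satisfies
\[
 \kappa_n(\ep M)=(-1)^s+\sum_{k=1}^s(-1)^{k+s}\binom sk r_{n-1}\cdots r_{n-k}.
\]
\end{enumerate}
\end{theorem}

\subsection{Extending a bivariate measure of concordance}

For a Borel probability measure $\nu$ on $I$, we write
\[
 m_j=\int u^j\,d\nu(u),\qquad P_n=\int p_n\,d\nu,
\]
with $p_n$ as in \eqref{pn}. Note that $P_n\ge n-1$ and
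\begin{equation}\label{Pn}
 \frac n2P_n=\sum_{\substack{k\ge2\\k\text{ even}}}\binom nk\frac k2\,m_{k-2}.
\end{equation}

\begin{theorem}\label{main}
\begin{enumerate}[\upshape (1)]
\item Let $\kappa_2$ be a bivariate measure of concordance and $\nu$ a probability measure on $I$. For $C\in\Cop(n)$ put $k_{ij}=\kappa_2(C^{\{i,j\}})$ and
\begin{equation}\label{star}
 \kappa_n^\nu(C)=\frac1{nP_n}\sum_{i=1}^n\int\frac{\prod_{j\ne i}(1+uk_{ij})-\prod_{j\ne i}(1-uk_{ij})}{2u}\,d\nu(u),
\end{equation}
the integrand being read as a polynomial in $u$. Then $\kappa^\nu$ is a measure of concordance, $\kappa_2^\nu=\kappa_2$, and the transition constants are given by \eqref{rnu}.

\item Conversely, for every measure of concordance there is exactly one probability measure $\nu$ on $I$ for which \eqref{rnu} holds. Moreover,
\begin{equation}\label{ck}
 a_n=\frac n2P_n\quad(n\ge2),\qquad c_k=\frac k2\,m_{k-2}\quad(k\ge2\text{ even}).
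\end{equation}
\end{enumerate}
\end{theorem}

We call the measure in part (2) the \emph{transition measure} of $\kappa$.

\begin{example}
The choice $\nu=\delta_0$ in \eqref{star} gives the average of the $k_{ij}$. The choice $\nu=\delta_1$ gives
\[
 \kappa^\nu_n(C)=\frac1n\sum_{i=1}^n\Bigl(\prod_{j\ne i}\frac{1+k_{ij}}2-\prod_{j\ne i}\frac{1-k_{ij}}2\Bigr),\qquad r_n=\frac n{n+1}.
\]
For $d\nu=2u\,du$ we get $c_k=1$ for even $k\ge2$, so $a_n=2^{n-1}-1$. The resulting $r_n=2a_n/a_{n+1}$ are those listed in \cite{T16} for Kendall's tau, Blomqvist's beta, and Gini's coefficient. For $d\nu=6u(1-u)\,du$ we get $c_k=3/(k+1)$ and $a_n=3(2^n-n-1)/(n+1)$, which gives the constants of Spearman's rho. The transition measure thus classifies the constants, not the measures of concordance themselves.
\end{example}

\begin{proof}[Proof of Theorem \ref{main}]
(1) For $n=2$ the formula reduces to $k_{12}$. Axioms A1, A3, and A4 are immediate. The derivative of the $i$th integrand with respect to $k_{ij}$ is
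\[
 \frac12\Bigl(\prod_{l\ne i,j}(1+uk_{il})+\prod_{l\ne i,j}(1-uk_{il})\Bigr),
\]
which is nonnegative when all $k_{il}$ lie in $[-1,1]$. Since $\prec$ passes to marginals, A2 follows.

Expanding the products gives
\[
 nP_n\,\kappa_n^\nu(C)=\sum_{\substack{\emptyset\ne S\subseteq\nbar\\|S|\text{ even}}}m_{|S|-2}\sum_{i\in S}\ \prod_{j\in S-\{i\}}k_{ij}.
\]
Passing from $C$ to $\ep C$ replaces $k_{ij}$ by $\ep_i\ep_jk_{ij}$. Because $|S|-1$ is odd, this multiplies the term of $S$ by $\ep_S$. Axioms A5 and A6 follow. In dimension $n+1$, adding the expansions for $E$ and $\sigma_1^*E$ cancels the terms with $1\in S$ and doubles the others. Hence
\[
 (n+1)P_{n+1}\bigl[\kappa^\nu_{n+1}(E)+\kappa^\nu_{n+1}(\sigma_1^*E)\bigr]=2nP_n\,\kappa^\nu_n(E^{\{2,\dots,n+1\}}),
\]
which is A7 with the constants \eqref{rnu}.

\bigskip
(2) We first produce a measure on the square $[-1,1]^2$ and then find its form.

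\medskip
\textbf{Step 1.} Take $d=2$, call the variables $s,t$, and put $D=L_M-L_{\sigma_2^*M}$. By \eqref{Lrules} and the vanishing of $c_k$ for odd $k$,
\[
 D(s^it^j)=\begin{cases}2c_{i+j}&\text{if $i$ and $j$ are odd},\\0&\text{otherwise}.\end{cases}
\]
In particular, $D$ vanishes on polynomials in one variable, so $D(F)$ depends only on $\partial_s\partial_tF$. By Proposition \ref{compare}, the linear functional $\partial_s\partial_tF\mapsto D(F)$ is nonnegative on polynomials that are nonnegative on the square. It is therefore bounded in the supremum norm. The theorems of Weierstrass and Riesz give a finite nonnegative measure $\theta$ on $[-1,1]^2$ with $D(F)=\int\partial_s\partial_tF\,d\theta$. Its moments are
\begin{equation}\label{moments}
 \int s^it^j\,d\theta=\begin{cases}\dfrac{2c_{i+j+2}}{(i+1)(j+1)}&\text{if $i$ and $j$ are even},\\[2mm]0&\text{otherwise}.\end{cases}
\end{equation}
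Thus $\theta$ has mass $2$. Being determined by its moments, it is invariant under the symmetries of the square.

Equation \eqref{Lrules} also shows that $D$ vanishes on all multiples of $s^2-t^2$. So
\begin{equation}\label{weak}
 \int\partial_s\partial_t\bigl[(s^2-t^2)f\bigr]\,d\theta=0
\end{equation}
for polynomials $f$. The same holds for every $f\in C^\infty(\R^2)$, since on the square $f$ can be approximated uniformly by polynomials together with its derivatives of order at most two.

\medskip
\textbf{Step 2.} Let $\Gamma=\{(s,t):s>|t|\}$. Take $\chi\in C_c^\infty(0,\infty)$ and $\eta\in C_c^\infty(-1,1)$. The function $\phi(s,t)=s\chi(s)\eta(t/s)$, extended by zero, is smooth with compact support in $\Gamma$. Hence
\[
 F(s,t)=\int_{-\infty}^s\phi(v,t)\,dv
\]
vanishes outside $\{s\ge|t|+\delta\}$ for some $\delta>0$. So $F=(s^2-t^2)f$ with $f$ smooth, and \eqref{weak} becomes
\[
 \int_\Gamma\chi(s)\eta'(t/s)\,d\theta=0.
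\]
For fixed $\chi$, this says that the image of $\chi(s)\,\theta|_\Gamma$ under $(s,t)\mapsto t/s$ has distributional derivative zero on $(-1,1)$. That image is therefore a multiple of Lebesgue measure. As $\chi$ is arbitrary, the image of $\theta|_\Gamma$ under $(s,t)\mapsto(s,t/s)$ is the product of a finite nonnegative measure $w$ on $(0,1]$ and the uniform probability on $(-1,1)$.

Let $\omega_u$ be the uniform probability on the boundary of $[-u,u]^2$, with $\omega_0$ the unit mass at the origin. By the symmetry of $\theta$,
\[
 \theta=4\int_{(0,1]}\omega_u\,dw(u)+\theta_0,
\]
where $\theta_0$ is the restriction of $\theta$ to $\{s^2=t^2\}$.

\medskip
\textbf{Step 3.} For even $i$ and $j$, averaging over the four sides gives
\begin{equation}\label{omega}
 \int s^it^j\,d\omega_u=\frac{u^{i+j}}2\Bigl(\frac1{i+1}+\frac1{j+1}\Bigr).
\end{equation}
By \eqref{moments} and \eqref{omega}, the polynomial $9s^2t^2-5s^4$ has integral zero with respect to $\theta$ and to every $\omega_u$, and hence with respect to $\theta_0$. It equals $4s^4$ on $\{s^2=t^2\}$, so $\theta_0$ is concentrated at the origin. Consequently $\theta=2\int\omega_u\,d\nu(u)$ for a probability measure $\nu$ on $I$.

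Take $i=k-2$ and $j=0$ in \eqref{moments} and \eqref{omega}. This gives $2c_k=k\,m_{k-2}$ for even $k\ge2$. Proposition \ref{walsh} and \eqref{Pn} then give $a_n=nP_n/2$, and \eqref{rnu} follows from \eqref{an}.

Finally, suppose that $\nu$ is any probability measure satisfying \eqref{rnu}. Since $P_2=1$, the $r_n$ determine all the $P_n$. These determine $m_2,m_4,\dots$ successively by \eqref{Pn}. Polynomials in $u^2$ are dense in the continuous functions on $I$, so $\nu$ is unique.
\end{proof}

\begin{corollary}\label{bounds}
Every measure of concordance satisfies
\[
 \frac n{n+1}\le r_n\le\frac{2(n-1)}{n+1},\qquad n\ge2.
\]
For any one $n\ge3$, the lower bound is attained exactly when the transition measure is $\delta_1$, and the upper bound exactly when it is $\delta_0$. Both cases occur.
\end{corollary}

\begin{proof}
For $n=2$, all three numbers are $2/3$. For $n\ge3$, equation \eqref{pn} gives
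\[
 2p_n-p_{n+1}=(1-u^2)p_{n-1},\qquad (n-1)p_{n+1}-np_n=\sum_{j\text{ odd}}(j-1)\binom nju^{j-1}.
\]
Both polynomials are nonnegative on $I$. The first vanishes there only at $1$, and the second only at $0$. Integrate and apply Theorem \ref{main}.
\end{proof}

\subsection{\'Ubeda identities in odd and even dimensions}

Define $b_1,b_2,\ldots=1,1,-2,-5,16,61,\ldots$ by
\[
 \tanh z+1-\sech z=\sum_{j\ge1}b_j\frac{z^j}{j!}.
\]
For $n\ge3$ and $C\in\Cop(n)$, put
\[
 U_n(C)=\sum_{\substack{2\le k<n\\k\text{ even}}}\frac{b_{n-k}}{2^{n-k}}\,r_k\cdots r_{n-1}\,\fB_k(C).
\]
Part (1) of the next theorem is Taylor's identity, with the coefficients written in closed form. The additions are parts (2) and (3).

\begin{theorem}\label{ubeda}
Let $\kappa$ be a measure of concordance with transition measure $\nu$. For even $n\ge4$ put $\Delta_n=m_{n-2}/P_n$.
\begin{enumerate}[\upshape (1)]
\item If $n\ge3$ is odd, then $\kappa_n=U_n$.
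\item If $n\ge4$ is even, then $\Delta_n\le2^{2-n}$ and
\[
 \Delta_n=\kappa_n(M)-U_n(M)\le\sup_{C\in\Cop(n)}|\kappa_n(C)-U_n(C)|\le3n^2\Delta_n.
\]
\item If $n\ge4$ is even and the $f_S$ are arbitrary real-valued functions, then
\[
 \sup_{C\in\Cop(n)}\Bigl|\kappa_n(C)-\sum_{S\subsetneq\nbar}f_S(C^S)\Bigr|\ge\Delta_n.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1.} Fix $C$. We work in the commutative algebra generated by $z_1,\dots,z_n$ with the relations $z_i^2=0$. Put $z_S=\prod_{i\in S}z_i$ and $z=\sum_iz_i$, so that $z^j/j!=\sum_{|S|=j}z_S$. Let
\[
 \Psi=\sum_S\psi(C^S)z_S,\qquad \Phi=\sum_{|S|\ge2}a_{|S|}\kappa(C^S)z_S.
\]
Proposition \ref{walsh}, applied to all marginals of $C$, says that $\Phi=e^z\Psi$. All terms of $\Psi$ have even degree, so the even part of $\Phi$ is $\Phi_0=(\cosh z)\Psi$. Therefore
\[
 \Phi=\Psi+(\tanh z+1-\sech z)\,\Phi_0.
\]
Compare the coefficients of $z_1\cdots z_n$ and use $a_k/a_n=r_k\cdots r_{n-1}/2^{n-k}$. The result is
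\begin{equation}\label{remainder}
 \kappa_n(C)-U_n(C)=\psi_n(C)/a_n.
\end{equation}
This proves (1).

From now on $n\ge4$ is even. By \eqref{ck}, the right side of \eqref{remainder} at $C=M$ is $c_n/a_n=\Delta_n$. The polynomial $p_n$ has nonnegative coefficients and degree $n-2$, so on $I$ we have $p_n(u)\ge p_n(1)u^{n-2}=2^{n-2}u^{n-2}$. Thus $\Delta_n\le2^{2-n}$. To complete (2) we must show that $|\psi_n(C)|\le3n^2c_n$.

\medskip
\textbf{Step 2.} Put $q=n-2$, an even number, and
\[
 G=\frac2q\sum_{i<j}\ \sum_{l\ne i,j}h_ih_jh_l^q+\frac{2n}{n-1}\sum_{i\ne j}h_i^{n-1}h_j,
\]
the last sum being over ordered pairs. This polynomial is homogeneous of degree $n$, and $G(1,\dots,1)=3n^2-n$. Differentiation gives
\[
 \partial_1\partial_2G=\frac2q\sum_{l\ge3}\Bigl[h_l^q+q\,(h_1^{q-1}+h_2^{q-1})h_l\Bigr]+2n(h_1^q+h_2^q).
\]
The inequality of arithmetic and geometric means, followed by $4^v\le1+3v$ for $v\in I$, shows that for real $x,y$,
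\[
 q|x|^{q-1}|y|\le\tfrac14y^q+(q-1)4^{1/(q-1)}x^q\le\tfrac14y^q+nx^q.
\]
So each of the $q$ brackets is at least $\frac12h_l^q-n(h_1^q+h_2^q)$. It follows that
\[
 \partial_1\partial_2G\ge\frac1q\sum_{l\ge3}h_l^q\ge|h_3\cdots h_n|.
\]
By symmetry, both polynomials $G\pm h_1\cdots h_n$ satisfy the hypothesis of Proposition \ref{compare}.

\medskip
\textbf{Step 3.} For each $\ep$, apply Proposition \ref{compare} to the copula $\ep C$ and the polynomials $G\pm\ep_{\nbar}\,h_1\cdots h_n$. By \eqref{Lrules},
\[
 L_{\ep C}(G)\pm\psi_n(C)\le(3n^2-n\pm\ep_{\nbar})\,c_n.
\]
Every monomial of $G$ contains a variable to the first power, so $L_{\ep C}(G)$ has average zero over $\ep$. Averaging gives $|\psi_n(C)|\le(3n^2-n)c_n$. Since $c_n\ge0$, part (2) follows.

\medskip
\textbf{Step 4.} Evaluate the difference in (3) at $C=\ep M$, multiply by $\ep_{\nbar}$, and average over $\ep$. Each $f_S((\ep M)^S)$ is independent of at least one sign and contributes zero. The average is thus $\psi_n(M)/a_n=\Delta_n$, which proves (3).
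\end{proof}

\begin{example}
The first two even cases are
\[
 U_4=\frac{r_3}6\,\fB_2,\qquad U_6=\frac14\,r_4r_5\,\fB_4-\frac5{16}\,r_2r_3r_4r_5\,\fB_2,
\]
and $\Delta_4=1-r_3$. For $\nu=\delta_1$ we have $\Delta_n=2^{2-n}$, and for Kendall's tau we have $\Delta_n=1/(2^{n-1}-1)$. So the base $2$ in the universal bound $12n^2/2^n$ cannot be increased.
\end{example}

Taylor observed in \cite[Example 3]{T16} that the \'Ubeda coefficients are not unique for the pairwise average. We now show that this is the only exception. For Kendall's tau, the independence in part (2) is contained in the results of \cite{MNS}, which are also based on the reflections of $M$.

\begin{theorem}\label{dichotomy}
Every measure of concordance satisfies exactly one of the following.
\begin{enumerate}[\upshape (1)]
\item $r_3=1$, and $\kappa_n=\fB_2/\binom n2$ for all $n\ge2$.
\item $r_3<1$, and for each $n\ge2$ the $2^{n-1}-1$ functions
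\[
 C\mapsto\kappa(C^S),\qquad\emptyset\ne S\subseteq\nbar,\quad|S|\text{ even},
\]
form a basis of the space of functions on $\Cop(n)$ spanned by all $C\mapsto\kappa((\ep C)^T)$ with $\ep\in\{\pm1\}^n$ and $|T|\ge2$.
\end{enumerate}
In the second case the coefficients of the \'Ubeda identities are unique, and for even $n$ the function $\kappa_n$ is not a linear combination of the measures of concordance of proper marginals.
\end{theorem}

\begin{proof}
By Corollary \ref{bounds}, $r_3\le1$, with equality exactly when $\nu=\delta_0$. In that case $a_n=\binom n2$ and $\Delta_k=0$ for every even $k\ge4$. Theorem \ref{ubeda} and \eqref{remainder} give $\psi_k=0$ for all $k\ge3$, and \eqref{expansion} becomes the formula in (1).

If $\nu\ne\delta_0$, then $c_k>0$ for every even $k\ge2$ by \eqref{ck}. Let $S$ range over the nonempty sets of even size. The functions $C\mapsto\psi(C^S)$ take the values $c_{|S|}\ep_S$ at $C=\ep M$, so they are linearly independent. By \eqref{expansion}, their span contains every $C\mapsto\kappa((\ep C)^T)$. The same equation expresses the functions $C\mapsto a_{|S|}\kappa(C^S)$ through them by a triangular matrix with ones on the diagonal. This proves (2).

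The last assertions follow from the independence, once the odd-dimensional marginals have been eliminated by Theorem \ref{ubeda}(1).
\end{proof}

\subsection{An asymptotic result}

The limit of the transition constants depends only on the right endpoint of the support of the transition measure.

\begin{theorem}\label{asymp}
Let $\kappa$ be a measure of concordance, and let $u_*$ be the largest point in the support of its transition measure. Then the following hold.
\begin{enumerate}[\upshape (1)]
\item $r_n\to r=2/(1+u_*)$.
\item If $s\ge1$ is fixed and $\ep^{(n)}\in\{\pm1\}^n$ has exactly $s$ negative entries, then $\kappa_n(\ep^{(n)}M)\to(r-1)^s$.
\item As $n\to\infty$ through even values, $\bigl(\sup_C|\kappa_n(C)-U_n(C)|\bigr)^{1/n}\to1-r/2$.
\end{enumerate}
The limits $r$ that occur are exactly the points of $[1,2]$.
\end{theorem}

\begin{proof}
From \eqref{pn} we have $p_{n+1}=(1+u)p_n+(1-u)^{n-1}$. Let $\nu_n$ be the probability measure $p_n\,d\nu/P_n$. Since $P_n\ge n-1$,
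\[
 \frac{P_{n+1}}{P_n}=1+\int u\,d\nu_n+O(1/n).
\]
We claim that $\int u\,d\nu_n\to u_*$. Each $\nu_n$ is carried by $[0,u_*]$, so we may assume that $u_*>0$. The function $p_n$ is nondecreasing on $I$. Hence for $0<x<y<u_*$,
\[
 \nu_n([0,x])\le\frac{p_n(x)}{p_n(y)\,\nu([y,1])}\to0,
\]
because $p_n(u)\sim(1+u)^{n-1}/(2u)$ for fixed $u\in(0,1]$. This proves the claim, and (1) follows from \eqref{rnu}.

Part (2) follows from (1) and Theorem \ref{old}(3), as in \cite{T08}. For (3), we have $P_n^{1/n}\to1+u_*$ by the ratio limit just found, and $m_{n-2}^{1/n}\to u_*$. So $\Delta_n^{1/n}\to u_*/(1+u_*)=1-r/2$, and Theorem \ref{ubeda}(2) applies. Finally, point masses $\nu$ in Theorem \ref{main}(1) realize every $u_*\in I$.
\end{proof}

\subsection{Questions}

Three matters are left undecided by these arguments.
\begin{enumerate}
\item Can the factor $3n^2$ in Theorem \ref{ubeda}(2) be replaced by $1$? Equivalently, does $|\psi_n|$ always attain its maximum at $M$?

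\item The extensions \eqref{star} take their values in $[-1,1]$. Do the axioms alone force $\kappa_n\ge-1$?

\item Which transition measures occur when every $\kappa_n$ is required to be a polynomial, of degree at most a fixed number, along segments of copulas?
\end{enumerate}

\end{document}
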